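# Query Lower Bounds for Stationary Mean-Field Games with Unique Time-Reversed Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aydın, Başar and Saldi approximate stationary equilibria of regularized mean-field games under two hypotheses: a finite-horizon contraction condition, and uniqueness of the time-reversed equilibrium for every terminal $Q$-function. We prove lower bounds under both hypotheses for all randomized algorithms that access the model by evaluating it. Consider entropy-regularized games with $n$ states, cost and transition Lipschitz constants $L_1$ and $K_1<1$, and regularization weight $\rho$. Put $\gamma=L_1K_1/\rho$. If $\gamma>8$, then $2^{\Theta(n)}$ evaluations are necessary and sufficient at a small fixed accuracy. If $n\ge5$ is fixed and $\gamma\ge C_0n$, where $C_0$ is an absolute constant, then accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-(n-2)})$ evaluations. Both upper bounds need only Lipschitz continuity, so in these ranges the two hypotheses do not improve the worst-case orders. The proofs construct Lipschitz self-maps of a cube whose fixed points are hard to find even though some iterate of each map is constant.

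## 1 Introduction

### 1.1 Motivation and the Formulation of the Problem

A stationary mean-field equilibrium (MFE) of a regularized mean-field game (MFG) can be computed at a geometric rate when the best-response map is a contraction [3]. This requires strong regularization. The scheme of [1] is designed to work beyond that range. It solves a game of horizon $T$ whose last $Q$-function is invariant under one Bellman step, and then lets $T\to\infty$.

A contraction condition makes each finite-horizon problem solvable [1, Theorems 3 and 6]. The limit points are stationary provided that each terminal $Q$-function has exactly one equilibrium extending into the infinite past [1, Theorem 4]. Such an equilibrium is called a *time-reversed mean-field equilibrium* (TRMFE).

The passage to the limit uses compactness and gives no rate. This leaves two questions about how far the result can be strengthened, by this scheme or by any other.

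> **Q1)** Do the two hypotheses allow a stationary MFE to be approximated to fixed accuracy with a number of model evaluations polynomial in the number of states?
>
> **Q2)** For a fixed number of states, do they give a better dependence on the accuracy than Lipschitz continuity alone?

We answer both questions negatively, in the parameter ranges stated in Section 1.3.

### 1.2 Literature Review

**Regularized MFGs.** Contraction conditions were obtained for stationary games in [3] and for finite-horizon games in [2]. Yardim, Goldman and He [4] showed that computing a stationary MFE of a Lipschitz game is PPAD-complete. Their theorem does not impose the hypotheses of [1].

**Query complexity of fixed points.** Hirsch, Papadimitriou and Vavasis [5] introduced the method of hiding a fixed point at the end of a long tube. In fixed dimension $d\ge2$, the complexity is $\Theta(\varepsilon^{-(d-1)})$ for deterministic algorithms [6] and for randomized ones [7]. Randomized exponential bounds at constant accuracy appear in [8, 9]. Searching a grid that contains a single path and no cycles is studied in [10].

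These results do not control the orbits of the map. For our purpose a unique fixed point is not enough, because any other periodic orbit produces a second TRMFE.

**Hardness for convergent dynamics.** Hubáček and Yogev [11] proved lower bounds for continuous local search. There a bounded potential makes fixed accuracy easy to reach. The complexity of dynamics that converge to Nash equilibria is studied in [12, 13]. By [14], finding an approximate fixed point of gradient descent from a circuit for the gradient is PPAD-complete even if every trajectory converges to some fixed point. We need all orbits to reach the same point, and we obtain unconditional bounds, including at constant accuracy.

**Borrowed techniques.** We use the tube idea of [5] and, as in [9], a path through well-separated code words. Lemma 1 is a coupling version of Aaronson's relational adversary method [15]. Section 8.1 combines the coordinate-by-coordinate routing of [7] with spare capacity as in Clos networks [16] and random intermediate points as in [17]. The new ingredients are the two globally convergent maps of Sections 7 and 8.2.

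### 1.3 Contributions

All results concern entropy-regularized games with $K_1<1$, accessed by evaluation. Write $\gamma=L_1K_1/\rho$.

1. For $\gamma>8$, games with unique TRMFEs require $2^{\Theta(n)}$ queries at a small fixed accuracy (Theorem 1). This covers the constants of the numerical example in [1].
2. For fixed $n\ge5$ and $\gamma\ge C_0n$, they require $\Theta(\varepsilon^{-(n-2)})$ queries, the same order as arbitrary Lipschitz games (Theorem 2).
3. Both results come from lower bounds for Lipschitz maps that have a constant iterate (Theorem 3).

The bounds hold for every discount factor, and hence for those at which the contraction conditions of [1] hold (Proposition 1). The proofs follow the references.

## 2 Regularized Mean-Field Games and the Query Model

### 2.1 Equilibria

Fix $\beta,K_1\in(0,1)$ and $\rho,L_1>0$. A game $(X,A,c,p)$ has finite state and action sets, a nonnegative cost $c$ and a transition kernel $p$. Let $n=|X|$.

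**Assumption 1.** With $\Delta=1_{\{x\ne x'\}}+2\cdot1_{\{a\ne a'\}}+\|\mu-\mu'\|_1$,
$$|c(x,a,\mu)-c(x',a',\mu')|\le L_1\Delta,\qquad \|p(\cdot|x,a,\mu)-p(\cdot|x',a',\mu')\|_1\le K_1\Delta .$$

The regularizer is $\Omega(u)=\sum_au(a)\log u(a)$. It is $1$-strongly convex for $\|\cdot\|_1$, as [1] requires. A *$Q$-function* has the form $Q(x,u)=\sum_a q(x,a)u(a)+\rho\Omega(u)$ with $q$ real-valued. Let $\pi_Q(\cdot|x)$ be its minimizer over $u\in\mathcal P(A)$, and set
$$H_1(Q,\mu)(x,u)=\sum_a u(a)\Big[c(x,a,\mu)+\beta\sum_y p(y|x,a,\mu)\min_vQ(y,v)\Big]+\rho\Omega(u),$$
$$H_2(Q,\mu)=\sum_{x,a}p(\cdot|x,a,\mu)\,\pi_Q(a|x)\,\mu(x).$$

**Definition 1.** Consider the equations
$$Q_t=H_1(Q_{t+1},\mu_t),\qquad \mu_{t+1}=H_2(Q_t,\mu_t).\tag{1}$$
A *TRMFE* is a solution for all $t\le-1$ with $Q_0$ prescribed. The *invariant problem of horizon $T$* asks for a solution for $-T\le t\le-1$ with $\mu_{-T}$ prescribed and $Q_0=H_1(Q_0,\mu_0)$. Its *output* is $\mu_0$.

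Let $Q_\mu$ be the unique solution of $Q=H_1(Q,\mu)$, and let $\Phi(\mu)=H_2(Q_\mu,\mu)$. We identify stationary MFEs with fixed points of $\Phi$. By the estimates of [3] and [1, Lemma 7], $\Phi$ is Lipschitz for $\|\cdot\|_1$ with constant
$$L_\Phi=K_{\mathrm D}+\frac{\gamma}{(1-\beta)(1-\beta K_1/2)},\qquad K_{\mathrm D}=K_1+\min\{1,\tfrac32K_1\}.\tag{2}$$

### 2.2 Queries

A *query* names a measure $\mu$ and receives the full arrays $c(\cdot,\cdot,\mu)$ and $p(\cdot|\cdot,\cdot,\mu)$ exactly. All other computation is free. One query therefore gives $\Phi(\mu)$, as well as $H_1(Q,\mu)$ and $H_2(Q,\mu)$ for every $Q$. In particular, the iterations of [1] are query algorithms.

An *$\varepsilon$-equilibrium* is a measure $\mu$ with $\|\Phi(\mu)-\mu\|_1\le\varepsilon$. Every measure within $\varepsilon/(1+L_\Phi)$ of a stationary MFE is one, so our lower bounds also apply to approximation in distance.

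For a class $\mathcal C$ of games, $\mathsf Q(\mathcal C,\varepsilon)$ is the least worst-case number of queries needed to find an $\varepsilon$-equilibrium. Throughout, algorithms may be randomized and must succeed with probability at least $2/3$ on each instance.

## 3 Main Results

Let $\mathcal G_n$ be the class of all games with $n$ states that satisfy Assumption 1.

**Definition 2.** A game in $\mathcal G_n$ belongs to $\mathcal U_n(T)$ if the following hold.

- **(U1)** $A=X$ and $p(\cdot|x,a,\mu)=(1-K_1)\nu+K_1\delta_a$, where $\nu$ is uniform.
- **(U2)** Every terminal $Q$-function has exactly one TRMFE.
- **(U3)** There is exactly one stationary MFE $\mu^*$, and $\Phi^T\equiv\mu^*$. For every initial measure and every horizon at least $T$, the invariant problem has a unique solution, and its output is $\mu^*$.

Let $\mathcal U_n=\bigcup_{T\ge1}\mathcal U_n(T)$.

Thus the scheme of [1] is exact at some finite horizon on every game in $\mathcal U_n$. Its contraction conditions involve only the constants. For $\vartheta\in(0,1)$ and $g=\gamma/(1-\vartheta K_1/2)$, consider
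$$\sqrt\vartheta\,\big(\sqrt{K_{\mathrm D}+g}+\sqrt g\big)<1,\qquad g>\vartheta(1-K_{\mathrm D})^2.\tag{3}$$

**Proposition 1.** *Let $\gamma\ge2$. If $10\beta\gamma\le1$, every game in $\mathcal U_n$ satisfies the hypotheses of [1, Theorems 3 and 4]. If $10K_1\beta\gamma\le1$, it satisfies those of [1, Theorem 6].*

*Proof.* Condition (3) with $\vartheta=\beta$ suffices for [1, Theorem 3], and [1, Theorem 4] adds (U2). By (U1), the minorization and drift assumption of [1] holds with measure $(1-K_1)\nu$, weight $1$ and drift factor $K_1$. So (3) with $\vartheta=K_1\beta$ suffices for [1, Theorem 6].

We have $\gamma\le g\le2\gamma$ and $K_{\mathrm D}\le2\le\gamma$. The second inequality in (3) follows at once. The first follows from $10\vartheta\gamma\le1$ and $(\sqrt3+\sqrt2)^2<10$. ∎

Our first theorem answers Q1.

**Theorem 1.** *Let $\gamma>8$. There is $\eta>0$, depending only on $\gamma$, such that for all integers $n\ge1/\eta$ and $1/\eta\le T\le e^{\eta n}$,*
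$$\mathsf Q(\mathcal U_n(T),\eta K_1)\ge\eta T.$$
*For each fixed $0<\varepsilon\le\eta K_1$, both $\mathsf Q(\mathcal U_n,\varepsilon)$ and $\mathsf Q(\mathcal G_n,\varepsilon)$ are $2^{\Theta(n)}$ as $n\to\infty$.*

*Proof.* The proof is given in Section 5. ∎

**Remark 1.** In the games constructed for Theorem 1, the output at horizon $T$ is $\Phi^T(\mu_{-T})$, which costs $T$ queries. On these games no algorithm beats the finite-horizon approach by more than a constant factor in the worst case. It also follows that, for $\gamma>8$, [1, Theorem 4] admits no error bound of the form $\mathrm{poly}(n)\,T^{-a}$ with $a>0$ that is uniform over $\mathcal U_n$.

Our second theorem answers Q2.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. If $n\ge5$ and $\gamma\ge C_0n$, then both $\mathsf Q(\mathcal U_n,\varepsilon)$ and $\mathsf Q(\mathcal G_n,\varepsilon)$ are $\Theta(\varepsilon^{-(n-2)})$ as $\varepsilon\to0$. The implied constants depend on $n,\beta,K_1$ and $\gamma$.*

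*Proof.* The proof is given in Section 5. ∎

Both theorems rest on the next result. For $z\in\mathbb R^d$, write $|z|=\|z\|_1/d$.

**Theorem 3.** *There are finite families of maps $F:[-1,1]^d\to[-1,1]^d$ with the following properties.*

*(a) For each $\Lambda>8$ there are $h>0$ and an integer $C$ such that, whenever $3\le N+1\le\exp(h^4d/4)$, there is a family in which*
$$\|F(z)-F(z')\|_\infty\le\Lambda|z-z'|$$
*and $F^{CN}$ is constant. Finding $z$ with $|F(z)-z|\le h^2$ takes at least $N/144$ evaluations of $F$.*

*(b) There are absolute constants $\Lambda_0\ge1$ and $\varepsilon_0>0$ such that, for all integers $d\ge4$ and $m\ge2$, there is a family in which each map is $\Lambda_0$-Lipschitz for $\|\cdot\|_\infty$ and has a constant iterate. Finding $z$ with $\|F(z)-z\|_\infty\le\varepsilon_0/m$ takes at least $(m^{d-1}-1)/48$ evaluations of $F$.*

*Proof.* Part (a) is proved in Section 7 and part (b) in Section 8. ∎

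**Remark 2.** The constant $8$ in Theorem 1 cannot be lowered below $1$. If $\gamma<1$ and $\beta,K_1$ are small, then $L_\Phi<1$ by (2), and $O(\log(1/\varepsilon))$ queries suffice. We do not settle the range $1\le\gamma\le8$ in Theorem 1, or the cases $n=3,4$ in Theorem 2. We make no claim about algorithms that inspect a formula for $c$.

## 4 An Example with Explicit Constants

The two-state example in [1, Section 4] has
$$\beta=0.8,\qquad\rho=0.001,\qquad L_1=0.625,\qquad K_1=0.02.$$
Its kernel $p(1|x,a,\mu)=0.49+0.02a$ is (U1) with $n=2$. Condition (3) holds with $\vartheta=K_1\beta=0.016$, where the first expression is about $0.895$.

Keep these four constants and the form of the kernel, use the entropy in place of the quadratic regularizer, and let $n$ grow. Every game in $\mathcal U_n$ has unique TRMFEs and meets the same finite-horizon contraction condition. Since $\gamma=12.5>8$, Theorem 1 shows that a small fixed accuracy nevertheless costs $2^{\Theta(n)}$ queries. The statement is asymptotic, and we have not optimized $\eta$.

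## References

[1] U. Aydın, T. Başar, N. Saldi. Infinite horizon mean-field terminal value problem. arXiv:2609.12768.

[2] U. Aydın, T. Başar, N. Saldi. Approximation of discrete-time infinite-horizon mean-field equilibria via finite-horizon mean-field equilibria. arXiv:2509.01039.

[3] B. Anahtarcı, C. D. Karıksız, N. Saldi. Q-learning in regularized mean-field games. *Dyn. Games Appl.* 13, 2023.

[4] B. Yardim, A. Goldman, N. He. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024.

[5] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* 5, 1989.

[6] X. Chen, X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *J. ACM* 55(3), 2008.

[7] X. Chen, S.-H. Teng. Paths beyond local search: a nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088.

[8] Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM* 63(4), 2016.

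[9] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

[10] D. Gerbner, B. Keszegh, D. Pálvölgyi, G. Rote, G. Wiener. Search for the end of a path in the $d$-dimensional grid and in other graphs. *Ars Math. Contemp.* 12, 2017.

[11] P. Hubáček, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. *SODA*, 2017.

[12] O. Biggar, C. Papadimitriou, G. Piliouras. On the complexity of learning Nash equilibria. arXiv:2602.16016.

[13] Q. Wang. Polynomial-time continuous updates for global Nash convergence in finite games. arXiv:2612.00811.

[14] *The true complexity of gradient descent.* arXiv:2612.45146.

[15] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.* 35, 2006.

[16] C. Clos. A study of non-blocking switching networks. *Bell Syst. Tech. J.* 32, 1953.

[17] L. Valiant, G. Brebner. Universal schemes for parallel communication. *STOC*, 1981.

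## 5 Realization of Lipschitz Maps as Mean-Field Games

In this section we deduce Theorems 1 and 2 from Theorem 3. We need a norm $\|\cdot\|$ on $\mathbb R^d$, a constant $\kappa\ge1$, and linear maps $J:\mathbb R^d\to\mathbb R^X$ and $J^-:\mathbb R^X\to\mathbb R^d$ such that
$$J^-J=\mathrm{id},\quad J^-\nu=0,\quad \sum_a(Jz)_a=0,\quad\|Jz\|_\infty\le\|z\|_\infty,\quad n\|J^-y\|\le\kappa\|y\|_1 .$$
We use two choices.

- **(A)** Take $d=\lfloor n/2\rfloor$ and the norm $|\cdot|$. Let $Jz=(z,-z)$, with a zero appended if $n$ is odd. Let $(J^-y)_i=(y_i-y_{d+i})/2$ and $\kappa=n/(2d)$.
- **(B)** Take $d=n-1$ and the norm $\|\cdot\|_\infty$. Obtain $Jz$ from $(z,0)/2$ by subtracting the mean of its coordinates. Let $(J^-y)_i=2(y_i-y_n)$ and $\kappa=2n$.

**Proposition 2.** *Let $F$ be a self-map of $[-1,1]^d$ such that $F^T\equiv z^*$ and $\|F(z)-F(z')\|_\infty\le\Lambda\|z-z'\|$, with $\Lambda\ge1$. Suppose that $0<\lambda\le1/2$ and $\gamma\ge\kappa\Lambda/(1-\lambda)$.*

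*Then there is a game in $\mathcal U_n(T)$ in which each query can be answered with one evaluation of $F$. Any $\varepsilon$-equilibrium yields, without further evaluations, a point $z$ with $\|F(z)-z\|\le\kappa\varepsilon/(K_1\lambda)$.*

*Proof.* Define
$$u_z=\nu+\frac\lambda nJz,\qquad\iota(z)=(1-K_1)\nu+K_1u_z,\qquad\zeta(\mu)=\mathrm{clip}\Big(\frac{nJ^-\mu}{K_1\lambda}\Big),$$
where each coordinate is clipped to $[-1,1]$. Then $u_z$ and $\iota(z)$ are probability vectors, $\zeta\circ\iota=\mathrm{id}$, and $\zeta$ is $\kappa/(K_1\lambda)$-Lipschitz. Take the kernel in (U1) and the cost
$$c(x,a,\mu)=-\rho\log u_{F(\zeta(\mu))}(a)\ge0.$$

The kernel satisfies Assumption 1. Changing the action changes $c$ by at most $\rho\log3$, which is at most $2L_1$ because $\gamma\ge1$. The Lipschitz constant of $c$ in $\mu$ is at most
$$\rho\cdot\frac{\lambda}{1-\lambda}\cdot\Lambda\cdot\frac{\kappa}{K_1\lambda}\le L_1 .$$
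So the game lies in $\mathcal G_n$.

Neither $c$ nor $p$ depends on $x$, so no output of $H_1$ depends on $x$. If $Q$ is independent of $x$ and has minimum $V$, then
$$H_1(Q,\mu)(x,u)=\rho\,\mathrm{KL}\big(u\,\|\,u_{F(\zeta(\mu))}\big)+\beta V.\tag{4}$$
The minimizer in (4) is $u_{F(\zeta(\mu))}$. Hence $\Phi=\iota\circ F\circ\zeta$ and $\Phi^T\equiv\mu^*:=\iota(z^*)$. In particular, $\mu^*$ is the only fixed point of $\Phi$.

In the invariant problem every $Q_t$ is an output of $H_1$. By (4), the minimum $V$ of $Q_0$ satisfies $V=\beta V$, so all the minima vanish. The problem thus reduces to $Q_t=Q_{\mu_t}$ and $\mu_{t+1}=\Phi(\mu_t)$. This proves (U3).

Now prescribe an arbitrary $Q_0$. In a TRMFE, $Q_t$ is independent of $x$ for $t\le-1$, so $\mu_{t+1}=\Phi(\mu_t)$ for $t\le-2$. Therefore
$$\mu_t=\Phi^T(\mu_{t-T})=\mu^*\qquad(t\le-1).$$
Equations (1) then determine all the $Q_t$ and $\mu_0$. Conversely, the sequence so defined solves (1). This proves (U2).

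Finally, $z=\zeta(\mu)$ satisfies $F(z)-z=\zeta(\Phi(\mu))-\zeta(\mu)$, which gives the last claim. ∎

*Proof of Theorem 1.* Choose $\Lambda>8$ and $0<\lambda\le1/2$ with $\Lambda/(1-\lambda)<\gamma$. Take $h$ and $C$ from Theorem 3(a), use choice (A), and put $N=\lfloor T/C\rfloor$. If $\eta\le\lambda h^2/2$ is small enough in terms of $\gamma$, the conditions on $n$ and $T$ give
$$\frac{\kappa\Lambda}{1-\lambda}\le\gamma,\qquad 3\le N+1\le e^{h^4d/4},\qquad\frac N{144}\ge\eta T.$$
Since $\kappa\le2$, Proposition 2 turns an $\eta K_1$-equilibrium into a point with $|F(z)-z|\le h^2$. This proves the lower bound. Taking $T=\lfloor e^{\eta n}\rfloor$ makes it exponential.

For the upper bound, $\mathcal P(X)$ has an $\varepsilon/(1+L_\Phi)$-net with at most $(1+2(1+L_\Phi)/\varepsilon)^n$ points. By Brouwer's theorem, one of them is an $\varepsilon$-equilibrium, so it suffices to query them all. ∎

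*Proof of Theorem 2.* Use choice (B) with $\lambda=1/2$, and let $C_0=4\Lambda_0$. Proposition 2 and Theorem 3(b), with $m=\lfloor\varepsilon_0K_1/(4n\varepsilon)\rfloor$, give the lower bound $(m^{n-2}-1)/48$ for small $\varepsilon$.

For the upper bound we use the theorem of Chen and Deng [6]. For fixed $d\ge2$ and a fixed Lipschitz constant, it finds a point of residual at most $\varepsilon$ for a self-map of $[0,1]^d$ with $O(\varepsilon^{-(d-1)})$ evaluations. Apply it to $\Phi$, conjugated by a bi-Lipschitz homeomorphism between $\mathcal P(X)$ and $[0,1]^{n-1}$. ∎

The remaining sections do not involve games, and their notation is local.

## 6 Searching for the End of a Hidden Chain

Let $\mathcal V$ be a set of $N+1\ge3$ *nodes* with a known start $v_0$, and let $\mathcal W$ be a finite set of *labels*. A *link* is a triple (tail, label, head). A *chain* is a set
$$P=\{(v_{k-1},w_k,v_k):1\le k\le N\},$$
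where $v_0,\dots,v_N$ is an ordering of $\mathcal V$. Its *end* is $v_N$.

Given $1\le i<j\le N$ and labels $w,w'$, a *switch* deletes links $i$ and $j$ and inserts $(v_{i-1},w,v_j)$ and $(v_N,w',v_i)$. The result is a chain $P'$ with ordering
$$v_0,\dots,v_{i-1},\ v_j,\dots,v_N,\ v_i,\dots,v_{j-1}.$$
Its end differs from that of $P$.

A nonempty family $\mathcal F$ of chains is *switchable* if, for each $P\in\mathcal F$ and each $i<j$, at least half of the pairs $(w,w')$ give $P'\in\mathcal F$. A *probe* is a set $\mathcal D$ of links such that $|\mathcal D\cap P|\le2$ for all $P\in\mathcal F$. Its answer is $\mathcal D\cap P$.

**Lemma 1.** *Finding the end of a chain in a switchable family takes at least $N/48$ probes.*

*Proof.* Choose $(P,i,j,w,w')$ uniformly among the tuples with $P,P'\in\mathcal F$. The inserted links have positions $i$ and $j'=i+N-j+1$ in $P'$. Switching $P'$ at these positions with labels $w_i,w_j$ restores $P$. Hence
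$$(P,i,j,w,w')\mapsto(P',i,j',w_i,w_j)$$
is an involution, and it preserves the distribution.

Run an algorithm that makes $q$ probes on both $P$ and $P'$, with the same random bits. Given $P$ and the bits, the run on $P$ sees at most $2q$ links. By switchability, the conditional law of $\{i,j\}$ is at most twice the uniform law. So this run sees link $i$ or link $j$ with probability at most $2\cdot2q\cdot2/N=8q/N$. By the involution, the run on $P'$ sees an inserted link with probability at most $8q/N$.

If neither event occurs, the two runs receive the same answers, and at most one of them is correct. Thus $4/3\le1+16q/N$. ∎

## 7 Globally Convergent Maps at Fixed Accuracy

This section proves Theorem 3(a). Let $h>0$ be small. All constants in $O(\cdot)$ are absolute.

### 7.1 Construction

By Hoeffding's inequality, two random sign vectors in $\mathbb R^d$ satisfy $|\langle v,v'\rangle|>h^2d$ with probability at most $2e^{-h^4d/2}$. A union bound gives a set $\mathcal V\subset\{\pm1\}^d$ of size $N+1$ with $|\langle v,v'\rangle|\le h^2d$ for distinct members. Fix $v_0\in\mathcal V$ and use a single label. The family of all chains is switchable. We associate a map with each chain $v_0,\dots,v_N$.

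Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Define $E:\mathbb R\to\mathbb R^{N+1}$ by $E(j)=e_j$, affine between consecutive integers and constant on each side of $[0,N]$. Let
$$\mathcal K=\{aE(s):a\ge0,\ 0\le s\le N\}.$$
This is the set of nonnegative vectors supported in two consecutive indices. We call $a$ the *amplitude* and $s$ the *position*, and we give $0$ position $0$.

Define $R:\mathbb R^{N+1}\to\mathbb R^{N+1}$ by
$$R(y)_j=\Big(y_j-\max\big(\{0\}\cup\{y_k:|k-j|\ge2\}\big)\Big)^+.$$
If $|j-k|\ge2$, then $R(y)_j$ and $R(y)_k$ cannot both be positive. So $R$ takes values in $\mathcal K$. It is continuous and piecewise affine, and each coordinate is $2$-Lipschitz for $\|\cdot\|_\infty$. On each affine piece of a segment at most two coordinates vary. Hence
$$\|R(y)-R(y')\|_1\le4\|y-y'\|_\infty.\tag{5}$$

Let $\chi$ equal $-1$ on $[0,1/2]$, equal $1$ on $[3/4,\infty)$, and be affine in between. Set
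$$f(aE(s))=\min\{1,(1+20h)a\}\;E\big(s+\sqrt h\,\chi(a)\big),$$
$$Y(z)_j=\frac{\langle z,v_j\rangle}d+h\,1_{\{j=0\}},\qquad D=R\circ Y,\qquad F(z)=\sum_{j=0}^N f(D(z))_j\,v_j .$$
Since $\|f(\cdot)\|_1\le1$, $F$ maps the cube into itself.

Points of large amplitude move forward along the chain, and points of small amplitude move backward. The bias $h$ at node $0$ feeds the backward flow into the forward flow.

**Lemma 2.** $\|F(z)-F(z')\|_\infty\le(8+O(\sqrt h))\,|z-z'|$.

*Proof.* Move $z$ along a segment at unit speed for $|\cdot|$. Each coordinate of $Y(z)$ has speed at most $1$, so each coordinate of $y=D(z)$ has speed at most $2$. In the interior of an affine piece on which $y$ is nonzero and supported in $\{j,j+1\}$, write $s=j+\theta$. Then
$$|\dot a|\le4,\qquad a|\dot s|=|(1-\theta)\dot y_{j+1}-\theta\dot y_j|\le2.$$
The curve $E$ is $2$-Lipschitz for $\|\cdot\|_1$, and $\chi$ is $8$-Lipschitz. So $f(y)$ has $\ell_1$-speed at most
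$$4(1+20h)+2\big(2(1+20h)+32\sqrt h\big).$$
The claim follows because $f$ is continuous and $\|v_j\|_\infty=1$. ∎

### 7.2 Convergence of All Orbits

For $y\in\mathcal K$, let $G(y)=R(y+he_0)$ and $M=\max_{j\ge2}y_j$. The definition of $R$ gives
$$G(y)_0=y_0+(h-M)^+,\qquad G(y)_1=y_1,\qquad G(y)_j=(y_j-h)^+\quad(j\ge2).$$
With $\psi(y)=\sum_{j\ge2}y_j-y_0$, it follows that
$$\|G(y)-y\|_1\le3h,\qquad\psi(G(y))\le\psi(y)-h.\tag{6}$$
Also, $|\psi(y)|\le\|y\|_1$ for every $y$, and $\psi(E(s))$ is nondecreasing in $s$.

**Lemma 3.** *Let $y^0,y^1,\dots\in\mathcal K$ satisfy $\|y^{k+1}-G(f(y^k))\|_1\le8h^2$. Then $f(y^k)=e_N$ for all $k\ge k_0$, where $k_0=O(N/h)$.*

*Proof.* Let $(a,s)$ and $(a',s')$ be the amplitudes and positions of $y^k$ and $y^{k+1}$. Let $\hat s$ be the position of $f(y^k)$. By (6), $\|y^{k+1}-f(y^k)\|_1\le4h$, so
$$a'\ge\min\{1,(1+20h)a\}-4h.\tag{7}$$
If $a\ge1/40$, the supports of $y^{k+1}$ and $f(y^k)$ must intersect. Every index in either support is then within $2$ of $\hat s$. Since $a'(s'-\hat s)=\sum_j(j-\hat s)\big(y^{k+1}_j-f(y^k)_j\big)$, we obtain
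$$|s'-\hat s|\le8h/a'\le\sqrt h/2\qquad\text{when }a\ge1/40.\tag{8}$$
We divide $\mathcal K$ into three regions.

*Region I: $a<1/4$ and $\psi>1/40$.* Here $a>1/40$ and $s>1$. So $\hat s=s-\sqrt h$, and (8) gives $s'\le s-\sqrt h/2$. The sequence leaves this region within $O(N/\sqrt h)$ steps.

*Region II: $a<1/4$ and $\psi\le1/40$.* Monotonicity of $\psi\circ E$ gives
$$\psi(f(y^k))\le(1+20h)\psi(y^k)\le\psi(y^k)+h/2.$$
By (6), $\psi(y^{k+1})\le\psi(y^k)-h/4$. In particular, the next point is not in Region I. Since $\psi>-1/4$ in Region II, the sequence reaches Region III within $O(1/h)$ steps.

*Region III: $a\ge1/4$.* By (7), $a'\ge\min\{1-4h,a+h\}$. So the sequence stays in this region, and after $O(1/h)$ steps $a\ge1-4h$ holds permanently. From then on, (8) gives
$$s'\ge\min\{N-\sqrt h/2,\ s+\sqrt h/2\}.$$
After $O(N/\sqrt h)$ further steps, $s\ge N-\sqrt h/2$ also holds permanently. As $(1+20h)(1-4h)\ge1$, we then have $f(y^k)=e_N$. ∎

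*Proof of Theorem 3(a).* Choose $h$ small enough for Lemma 3 and so that the constant in Lemma 2 is at most $\Lambda$. Near-orthogonality of the nodes gives $\|Y(F(z))-f(D(z))-he_0\|_\infty\le h^2$. By (5),
$$\|D(z')-G(f(D(z)))\|_1\le8h^2\qquad\text{whenever }|z'-F(z)|\le h^2.$$

Lemma 3 therefore applies to the image under $D$ of any orbit of $F$. Hence $F^{CN}\equiv v_N$ for an integer $C=O(1/h)$.

If $|F(z)-z|\le h^2$, the lemma also applies to the constant sequence $D(z)$. Then $F(z)=v_N$, so $|z-v_N|\le h^2$. Distinct nodes are at distance at least $1-h^2$, so $z$ identifies the end of the chain.

It remains to evaluate $F(z)$ with three probes. The value that $Y(z)$ assigns to a node does not depend on the chain. Pick a node of largest value, breaking ties by a fixed order on $\mathcal V$, and let $j$ be its unknown index. Then $D(z)_k=0$ for $|k-j|\ge2$.

Probe the links incident to this node, and then those incident to each of its neighbours. This reveals which of $v_{j-2},\dots,v_{j+2}$ exist and which nodes they are. For $|k-j|\le1$, the maximum defining $D(z)_k$ runs over all nodes other than $v_{k-1},v_k,v_{k+1}$, so it is now known. Since $f$ shifts the position by less than $1$, $F(z)$ is known too. Lemma 1 gives the bound $N/144$. ∎

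## 8 Globally Convergent Maps in Fixed Dimension

This section proves Theorem 3(b). Here $d\ge4$ and $\|\cdot\|=\|\cdot\|_\infty$.

### 8.1 Routing a Chain through the Lattice

Let
$$\mathcal V=\Big\{v\in\{0,2,\dots,2m-2\}^d:\sum_iv_i\equiv0\pmod{2m}\Big\},\qquad\mathcal W=\{1,3,\dots,18m-1\}^d.$$
The start is the origin. Any $d-1$ coordinates of a node determine the remaining one, and $N+1=m^{d-1}$.

Route the link $(u,w,v)$ from $u$ to $w$ by changing coordinates $1,\dots,d$ in turn, and then from $w$ to $v$ in the same order. Its $2d$ segments lie on the lines
$$(w_1,\dots,w_{j-1},*,u_{j+1},\dots,u_d)\quad(\text{type }j),$$
$$(v_1,\dots,v_{j-1},*,w_{j+1},\dots,w_d)\quad(\text{type }d+j).$$
Subscripts in these two displays denote coordinates. The type of a line is determined by its direction and the parities of its fixed coordinates. Let $\mathcal F$ be the family of chains in which no two links use the same line.

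**Lemma 4.** *The family $\mathcal F$ is switchable. One can assign a lattice path to each link so that every $P\in\mathcal F$ becomes a simple lattice path in $[0,54m-2]^d$ from $0$ to three times the end of $P$.*

*Proof.* Take a set of links with distinct tails and distinct heads. Add a link with an unused tail $u$, an unused head $v$ and a uniformly random label.

At most $m^{j-1}-1$ existing tails agree with $u$ in coordinates $j+1,\dots,d$. Each corresponding link shares the new line of type $j$ with probability $(9m)^{-(j-1)}$. The same count applies to heads and type $d+j$, with $d-j$ in place of $j-1$. So the new link shares a line with an existing one with probability at most $2\sum_{k\ge1}9^{-k}=1/4$.

Adding links one at a time shows that $\mathcal F$ is nonempty. The two insertions of a switch both succeed with probability at least $9/16$. Hence $\mathcal F$ is switchable.

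Next, read types modulo $2d$. Consider the $2d$ distinct parity patterns $\pi_j=1^j0^{d-j}$ and $\pi_{d+j}=0^j1^{d-j}$, for $1\le j\le d$. A segment of type $k$ runs from a point of pattern $\pi_{k-1}$ to one of pattern $\pi_k$. A point $q$ of pattern $\pi_k$ lies on one line of type $k$, one of type $k+1$, and no line of any other type.

Suppose that two nonconsecutive segments of $P$ meet at such a point $q$. We claim that $q$ is interior to both. If $q$ were the last point of the type-$k$ segment, the next segment would lie on the line of type $k+1$ through $q$. It would then be the other segment, a contradiction. If there is no next segment, $q$ is the end of the chain. The line of type $1$ through $q$ is then unused, because it contains no other node. The argument for the first point of the type-$(k+1)$ segment is symmetric.

Now dilate by $3$. On each segment of type $k$, consider every interior point $q$ that had pattern $\pi_k$ before dilation. Replace the subpath $q-e,\,q,\,q+e$ by
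$$q-e,\quad q-e+e',\quad q+e',\quad q+e+e',\quad q+e.$$
Here $e$ is the unit direction of the segment, and $e'$ is the first standard basis vector orthogonal to both lines through $q$.

This rule depends only on the link. Different detours are disjoint, since their centres are at least $3$ apart. A dilated line within distance $1$ of $q$ passes through $q$, so the three new vertices lie on none of the dilated lines. All crossings are thus removed. ∎

### 8.2 A Map That Follows a Simple Lattice Path

Let $Z=[0,54m]^d$, and let $\xi:[0,\ell]\to Z$ parametrize the path of Lemma 4 by arc length. We push it off the lattice by setting
$$\Gamma(s)=\xi(s)+\theta(s)\mathbf 1,\qquad\theta(s)=\tfrac15\min\{s,1\}.$$
This curve is $6/5$-Lipschitz, and we call its image *the arc*. Arguments of $\Gamma$ are always clipped to $[0,\ell]$.

Let $\varphi$ equal $k$ on $[k-\frac13,k+\frac13]$ for each integer $k$, and be affine in between. Define
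$$B(z)_i=(\varphi(z_i)-1)^+,\qquad S=\{z\in Z:\text{at least two coordinates of }z\text{ are integers}\}.$$
The map $B$ moves every point toward the origin. The set $S$ will carry orbits to the origin while keeping them away from the later parts of the arc. This is what excludes periodic orbits.

Split the coordinates into four groups, each of size at most $\lceil d/4\rceil\le d-3$. This is where $d\ge4$ is needed. Let $\Psi(s,\cdot):[0,1]\to Z$ be the following path with five affine legs of equal duration. The first leg goes from $\Gamma(s)$ to $\xi(s)$. The other four go from $\xi(s)$ to $B(\Gamma(s))$, moving one group at a time.

Note that $\Psi(0,\cdot)\equiv0$. Each coordinate of $\Psi$ interpolates among three $4$-Lipschitz functions of $s$ that differ by at most $2$. So $\Psi$ is Lipschitz with an absolute constant.

**Lemma 5.** *Let $z\in Z$, $0\le s\le t\le\ell$ and $\tau\in[0,1]$.*

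1. *$B$ is $3$-Lipschitz, and $\|B(z)\|\le(\|z\|-2/3)^+$.*
2. *$B(z)\in S$ if $z$ lies in $S$, in the image of $\Psi$, or within $1/8$ of the arc.*
3. *If $z\in S$, then $\|z-\Gamma(t)\|\ge\frac15\min\{1,t\}$.*
4. *$\|\Psi(s,\tau)-\Gamma(t)\|\ge\frac15\min\{1,t-s\}$.*

*Proof.* Part 1 holds because $\varphi$ is $3$-Lipschitz and $\varphi(x)\le x+1/3$.

At least $d-1$ coordinates of $\xi(s)$ are integers, and the same coordinates of $B(\Gamma(s))$ are integers. At most $d-3$ coordinates move at once, so the last four legs lie in $S$. Clearly $B(S)\subset S$. A point on the first leg, or within $1/8$ of the arc, has $d-1$ coordinates within $1/5+1/8<1/3$ of integers. This proves part 2.

At least $d-1$ coordinates of $\Gamma(t)$ have fractional part $\theta(t)$. If $z\in S$, at least one of these coordinates of $z$ is an integer. This proves part 3, and hence part 4 on the last four legs.

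On the first leg, $\Psi(s,\tau)=\xi(s)+a\mathbf1$ with $0\le a\le\theta(t)$. Let $\Delta$ be its distance to $\Gamma(t)$. A coordinate in which both $\xi(s)$ and $\xi(t)$ are integers shows that $\theta(t)-a\le\Delta$. Hence $\|\xi(s)-\xi(t)\|\le2\Delta$.

On the other hand, $\|\xi(s)-\xi(t)\|\ge\frac12\min\{1,t-s\}$. This is immediate on equal or consecutive edges, and any other two edges of a simple lattice path are at distance at least $1$. Part 4 follows. ∎

Put $r=1/2000$. Let $\delta(z)$ be the distance from $z$ to the arc, and let $t(z)\in[0,\ell]$ be a parameter attaining it. Set
$$U=\{z\in Z:\delta(z)\le3r\},\qquad I(z)=\{t\in[0,\ell]:\|z-\Gamma(t)\|\le100r\}.$$
By Lemma 5(4) with $\tau=0$, $I(z)$ has diameter at most $1/2$.

The function $t(z)$ need not be continuous. For $\delta(z)<4r$ we therefore use
$$\sigma(z)=\max_{t\in I(z)}\big(t-10\|z-\Gamma(t)\|\big),\qquad b(z)=(\sigma(z)-30r)^+.$$
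Let $t\in I(z)$ and $\Delta=\|z-\Gamma(t)\|\ge\delta(z)$. Lemma 5(4) gives $t\le t(z)+5(\Delta+\delta(z))$. Thus the expression being maximized is at most $t(z)+5\delta(z)-5\Delta$. Comparing with its value at $t(z)$ gives
$$t(z)-10\delta(z)\le\sigma(z)\le t(z),\tag{9}$$
and shows that every maximizer has $\Delta\le3\delta(z)<12r$.

A maximizer for $z$ therefore belongs to $I(z')$ for all $z'$ near $z$. So $\sigma$ is locally $10$-Lipschitz. By (9),
$$t(z)-60r\le b(z)\le t(z),\qquad\|z-\Gamma(b(z))\|\le75r\qquad(z\in U).\tag{10}$$

Writing $\tau=\delta(z)/r$, $\sigma=\sigma(z)$ and $b=b(z)$, define
$$F(z)=\begin{cases}\Gamma\big(\sigma+30r(1-2\tau)\big),&0\le\tau\le1,\\ \Psi(b,\tau-1),&1\le\tau\le2,\\ B\big((3-\tau)\Gamma(b)+(\tau-2)z\big),&2\le\tau\le3,\\ B(z),&\tau\ge3.\end{cases}\tag{11}$$
The formulas agree at $\tau=1,2,3$. Each is locally Lipschitz with an absolute constant, using (10) for the third. Since $Z$ is convex, $F:Z\to Z$ is $\Lambda_0$-Lipschitz for an absolute constant $\Lambda_0\ge1$.

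**Lemma 6.** *Some iterate of $F$ is identically $\Gamma(\ell)$. If $\|F(z)-z\|\le r/4$, then $F(z)=\Gamma(\ell)$.*

*Proof.* Write $S_s=S\cup\Psi(s,[0,1])$. We use three facts.

- **(i)** If $z\in U$ and $b(z)>0$, then $t(z)\ge b(z)+30r$. This follows from (9).
- **(ii)** If $r\le\delta(z)\le3r$, then $F(z)\in S_{b(z)}$. If also $b(z)=0$, then $F(z)=0$. This follows from (10) and Lemma 5(1,2).
- **(iii)** If $y\in S_s$, $t\in[0,\ell]$ and $\|y-\Gamma(t)\|\le4r$, then $t\le s+20r$. This follows from Lemma 5(3,4).

*Orbits starting on the arc.* By (9), $F(\Gamma(t))=\Gamma(t+30r)$. These orbits reach $\Gamma(\ell)$ within $\lceil\ell/(30r)\rceil$ steps and stay there.

*Orbits starting in $S$.* Outside $U$ we have $F=B$, and $0\in U$. By Lemma 5(1), every orbit enters $U$ within $81m$ steps. By Lemma 5(2), an orbit starting in $S$ first enters $U$ at a point $z\in S$. Fact (iii) with $s=0$ gives $t(z)\le20r$, so $b(z)=0$ by (i). Then $F(z)$ lies on the arc, by (ii) or by the first line of (11).

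*All other orbits.* Consider an orbit after it enters $U$. Suppose that $z\in U$ and that neither $y=F(z)$ nor $F(y)$ lies in $S$ or on the arc. By (11) and (ii), we have $\delta(z)\ge r$, $b(z)>0$ and $y\in\Psi(b(z),[0,1])$. Moreover $y\in U$, since otherwise $F(y)=B(y)\in S$. Facts (iii) and (i) now give
$$t(y)\le b(z)+20r\le t(z)-10r.$$
This can happen at most $\ell/(10r)$ times in succession, so the orbit reaches $S$ or the arc. All these time bounds are uniform in the starting point. The first assertion follows.

*Approximate fixed points.* Suppose that $\|F(z)-z\|\le r/4$. If $z\notin U$, then $\|z\|>3r$, and Lemma 5(1) gives a contradiction.

Suppose next that $r\le\delta(z)\le3r$. Then $\|z\|\ge r$, so $F(z)\ne0$. By (ii), $b(z)>0$ and $F(z)\in S_{b(z)}$. As $F(z)$ is within $4r$ of $\Gamma(t(z))$, facts (iii) and (i) contradict each other.

Hence $\delta(z)<r$. Then $F(z)$ is on the arc, so $\delta(z)\le r/4$. By (9), the argument of $\Gamma$ in (11) is at least $t(z)+12.5r$ before clipping. Let $t'$ be its clipped value. Since $\|\Gamma(t')-\Gamma(t(z))\|\le r/2$, Lemma 5(4) gives $t'\le t(z)+2.5r$. The argument must therefore have been clipped at $\ell$, and $F(z)=\Gamma(\ell)$. ∎

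*Proof of Theorem 3(b).* Associate the map (11) with each $P\in\mathcal F$. A link determines its own portions of $\Gamma$ and $\Psi$, up to translation of the parameter. Indeed, $\theta=1/5$ except on the first edge of the link leaving the origin.

Given $z$, let $\mathcal D$ be the set of links whose portion of $\Gamma$ comes within $100r$ of $z$. Since $I(z)$ has diameter at most $1/2$, a chain in $\mathcal F$ contains at most two such links, and they are consecutive. Thus $\mathcal D$ is a probe.

If the answer is empty, then $F(z)=B(z)$. Otherwise the answer determines $\delta(z)$, and it determines $\Gamma$ and $\Psi$ on $I(z)$ up to translation of the parameter. For $z\in U$, the parameters used in (11) lie in $[t(z)-60r,\,t(z)+30r]$ before clipping. The part of this interval in $[0,\ell]$ is contained in $I(z)$. Clipping to $[0,\ell]$ therefore has the same effect as clipping to $[\min I(z),\max I(z)]$. With that replacement, (11) is invariant under translation of the parameter. So one probe evaluates $F(z)$.

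By Lemma 6, a point with residual at most $r/4$ is within $r/4$ of $\Gamma(\ell)=3v_N+\frac15\mathbf1$, where $v_N$ is the end of $P$. It therefore identifies $v_N$. By Lemmas 1 and 4, finding such a point takes at least $(m^{d-1}-1)/48$ evaluations.

Finally, rescale $Z$ to $[-1,1]^d$. This preserves the Lipschitz constant and divides residuals by $27m$, so we may take $\varepsilon_0=r/108$. ∎
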